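# Two Degree Priors Can Yield Superpolynomially Many Graph Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph estimation method of Huang and Jebara, the strength of a concave degree prior is chosen by cross-validation. We ask how many different graphs this search can encounter when there are two priors, each with its own strength. With one strength, the number is at most quadratic in the number $m$ of edges. We show that two Gaussian priors on a bipartite graph can yield $m^{\Omega(\log m/\log\log m)}$ different estimates. Under the exponential time hypothesis, no polynomial time algorithm finds the strengths of least validation error. In contrast, if the two priors act on disjoint sets of nodes, such as users and items, there are only $O(m^6)$ estimates and exact cross-validation takes polynomial time.

## 1 Introduction

Huang and Jebara [7] showed that the *maximum a posteriori* (MAP) subgraph under concave degree priors can be found by $b$-matching. In their experiments, the prior is multiplied by a strength, and a range of strengths is compared on held-out edges. Each estimate is exact, but the search over strengths is not. Whether it can be made exact depends on how many estimates there are.

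This article considers the next simplest search, with two strengths. A recommender system may give users one strength and items another. Alternatively, two sources of information may each suggest a degree for every node, and we may wish to weigh them. We show that the first search is polynomial and the second is not.

When a parameter may enter the weight of every edge, one parameter already gives $n^{\Omega(\log n)}$ different shortest paths on $n$ nodes [3, 10]. A prior sees only degrees, which rules out such examples. Dütting, Ezra, Feldman and Kesselheim [5, Theorem 4.6] proved that the demand of a gross substitutes valuation changes only quadratically many times as prices are scaled. Baldwin et al. [2] develop this geometrically, and the same argument handles a single degree prior. For ordinary matroids, the count remains polynomial with any fixed number of parameters, since the optimum depends only on the order of the weights (see [12]).

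One might therefore expect a polynomial bound for any fixed number of priors. We know of no earlier counterexample, either for degree priors or for gross substitutes valuations. The nearest result in spirit is that of Allman, Lo and McCormick [1], who showed that a second parameter destroys the linear bound for monotone parametric minimum cuts.

### 1.1 Outline

Section 2 constructs two priors with superpolynomially many MAP estimates. Section 3 deduces that cross-validation is hard and states the polynomial bound for priors on disjoint nodes, whose proof is in Appendix A. Section 4 discusses the scope of the results.

## 2 Counting MAP Estimates

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $m$ edges with weights $W_e$. Each node $v$ has two concave log-priors $\psi_v$ and $\psi'_v$. For strengths $\lambda=(x,y)\ge0$, a MAP subgraph is a set $\hat{\mathcal E}\subseteq\mathcal E$ maximizing

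$$\sum_{e\in\hat{\mathcal E}}W_e+x\sum_v\psi_v\big(\deg(v,\hat{\mathcal E})\big)+y\sum_v\psi'_v\big(\deg(v,\hat{\mathcal E})\big).\tag{1}$$

The *MAP estimate* is the maximizer with the lexicographically largest incidence vector. Our lower bounds hold for every way of breaking ties.

Our examples use Gaussian priors of one common variance,

$$\psi_v(k)=-\kappa(k-\mu_v)^2,\qquad \psi'_v(k)=-\kappa(k-\mu'_v)^2.\tag{2}$$

Choosing $\lambda$ then amounts to choosing one overall strength and one weight for interpolating between the means $\mu$ and $\mu'$.

### 2.1 Encoding a flow as a subgraph

A *network* is a loopless directed multigraph with a cost $c_e$ on each arc. Some nodes are *terminals*. Each terminal $a$ meets exactly one arc and has a price $p_a(\lambda)=\alpha_ax+\beta_ay$. A *flow* $f$ assigns 0 or 1 to every arc and is conserved at every nonterminal. Its value at $\lambda\in\mathbb R^2$ is

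$$\sum_a p_a(\lambda)\cdot(\text{net flow into }a)-\sum_ec_ef_e .$$

A *potential* at $\lambda$ is a function $\pi$ on the nodes that equals the price at each terminal. The *gain* of an arc $e$ from $v$ to $v'$ is $\pi(v')-\pi(v)-c_e$. The value of a flow is the total gain of the arcs it uses. A flow *obeys* $\pi$ if it uses every arc of positive gain and none of negative gain. If some flow obeys $\pi$, then the optimal flows are exactly those that obey $\pi$.

By network flow duality, such a potential always exists. It can be chosen with

$$|\pi(v)|\le\max_a|p_a(\lambda)|+\sum_e|c_e|.\tag{3}$$

Indeed, consider the components formed by arcs of zero gain. A component containing no terminal and no node of potential zero can be shifted by a constant until some node reaches zero or it merges with another component. When no such component remains, (3) holds.

**Lemma 1.** *For every network there is a bipartite instance of (1) and (2), with two edges per arc, whose MAP subgraphs correspond bijectively to the optimal flows whenever $x\ge1$ and $y\ge0$. Each arc has a designated edge that is present exactly when the arc is used.*

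*Proof.* Create a node for each arc $e$. Join it to the head of $e$ by a designated edge of weight $-c_e$, and to the tail by an edge of weight 0. Flows correspond to subgraphs in which every arc node has degree 1 and every nonterminal has degree equal to its out-degree in the network. Use these target degrees as both means.

At a terminal $a$, use $\mu_a=\frac12+\frac{\alpha_a}{2\kappa}$ and $\mu'_a=\frac12+\frac{\beta_a}{2\kappa}$. Raising its degree from 0 to 1 then earns $p_a(\lambda)$. On flows, (1) is therefore the flow value plus a constant.

Take $\kappa>\sum|c_e|+\sum|\alpha_a|+\sum|\beta_a|$. Missing a target degree costs at least $\kappa(x+y)$, which exceeds the total range of the edge and terminal terms. Since the zero flow meets all targets, so does every maximizer. □

### 2.2 Recognizing a set of strengths

Suppose some arcs are *marked*. A network *recognizes* a finite set $Z\subset\mathbb Z^2$ if the following hold.

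1. At each $\lambda\in Z$, every optimal flow uses all marked arcs.
2. If some optimal flow at $\lambda$ uses all marked arcs, then $\lambda$ is within $\ell_\infty$ distance $1/4$ of $Z$.

Fix integers $d\ge2$ and $A\ge0$. Fix integer offsets $\delta_0,\delta_{t,b}\in[0,A]$ for $1\le t\le d^2$ and $0\le b<d$, with $\delta_{t,0}=0$. The offsets are needed only in Section 3. Put

$$s=2d^2,\qquad D=s^d,\qquad R=100L^2,$$

where $L$ is the largest of $D$, $A+2d+3$, and the number of arcs in the final network. That number will depend only on $d$, so the definition is not circular. Define

$$u_{t,b}=(bR^{2t}+\delta_{t,b},\;bR^t),\qquad Z_0=\{(2+\delta_0,\,2)\},\qquad Z_t=\bigcup_{b=0}^{d-1}(Z_{t-1}+u_{t,b}).$$

The $d^t$ points of $Z_t$ have distinct $y$-coordinates. Moreover, $Z_{t-1}$ lies in the interior of the box

$$\Omega_t=\{|x|\le LR^{2t-2},\ |y|\le LR^{t-1}\}.$$

We will build networks $\mathcal N_t$ that recognize $Z_t$.

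The basic component is a *test*, which checks a disjunction of at most two inequalities $\ell(\lambda)\ge\theta$ with $\ell\in\{\pm x,\pm y\}$. A marked arc of cost 0 runs from a terminal of price $x/2$ to a nonterminal. For each inequality, an arc of cost $\theta/16$ runs from there to a terminal of price $x/2+\ell/16$. If some inequality holds strictly, every optimal flow uses the marked arc. If all fail, none does.

Four tests describe the square of radius $1/4$ around $Z_0$, and these form $\mathcal N_0$.

Similarly, $4d$ tests describe the union of the boxes $\Omega_t+u_{t,b}$, which increase in both coordinates with $b$. Four of them require that $\lambda$ be above the lower corner of the first box and below the upper corner of the last. For each $b<d-1$, four more require that $\lambda$ be below the upper corner of box $b$ or above the lower corner of box $b+1$. A point satisfying all the tests lies in a box, and an interior point of a box satisfies them all strictly.

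### 2.3 Translating a network

In round $t$ we make a network behave at $\lambda+u_{t,b}$ as it previously did at $\lambda$. We do this by sending a control flow of $b$ units through certain arcs, which changes their marginal costs. Control flows need new terminals, which must themselves be controlled in later rounds. To slow the resulting growth, we let many arcs share a control flow. The following labels organize this sharing.

Call the integers $0,\dots,D-1$ *clusters*. For $0\le j\le d$, a *block of level $j$* is an interval of $s^j$ clusters starting at a multiple of $s^j$. Every node is either *fixed* and labeled by a cluster, or *mobile* and labeled by a block. A *wire of level $j$* is an arc, in either direction, between a mobile node with a level $j$ block and a fixed node whose cluster lies in that block. The wire belongs to that cluster.

We maintain three properties of $\mathcal N_t$.

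- **(P1)** Every arc is a wire or joins two mobile nodes with the same block.
- **(P2)** Every terminal is fixed. If its cluster is $i$, then $|\alpha-(i+\frac12)|\le\frac1{16}$ and $|\beta|\le2LR^t$.
- **(P3)** Every cost has absolute value at most $L^2R^{2t}$.

To *repair* an arc between two fixed nodes of cluster $i$, subdivide it by a mobile node with block $\{i\}$. One half keeps the cost and any mark, and the other has cost 0. This gives two wires of level 0 and does not change the flow problem. All nodes of a test are fixed in cluster 0, and its arcs are repaired. Thus $\mathcal N_0$ satisfies (P1)–(P3).

Round $t$ has five steps. Write $H=R^{2t}$ and $u_b=u_{t,b}$.

**Step 1: heights.** Give a fixed node of cluster $i$ the height $h=i+\frac12$. Give a mobile node the height equal to the least cluster in its block. Define shifts by

$$\sigma_b(v)=\begin{cases}p_v(u_b)&\text{if }v\text{ is a terminal},\\ bH\,h(v)&\text{otherwise.}\end{cases}$$

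We use the same definition for the nodes added in Steps 3 and 4. All these nodes satisfy

$$\sigma_0(v)=0,\qquad |\sigma_{b+1}(v)-\sigma_b(v)-Hh(v)|\le H/8.\tag{4}$$

For old terminals this follows from (P2), since the error is at most $(\frac1{16}+L^2/R^2+2L/R)H$. For an ordered pair of nodes $(v,v')$, put $g_b=\sigma_b(v')-\sigma_b(v)$. By (4),

$$h(v')\ge h(v)+\tfrac12\quad\Longrightarrow\quad g_0=0\ \text{ and }\ g_{b+1}-g_b\ge H/4.\tag{5}$$

**Step 2: groups.** Let $n_j$ be the largest number of level $j$ wires belonging to one cluster. For $j<d$, a *$j$-line* is a set of $s$ clusters whose base $s$ expansions differ only in the coefficient of $s^j$. These clusters lie in distinct level $j$ blocks and in one level $j+1$ block.

Divide the level $j$ wires of each $j$-line into at most $n_j$ groups, each containing at most one wire per cluster. Each wire of level $d$ forms a group by itself.

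**Step 3: switches.** Let $e$ be a wire with mobile end $v$ and fixed end $v'$. Replace it by a path $v,\underline e,\overline e,v'$ whose three arcs are directed as $e$ was. The arc between $\overline e$ and $v'$ *represents* $e$ and keeps its cost and any mark. The other two arcs have cost 0.

Set $h(\underline e)=h(v)$ and $h(\overline e)=h(v')$. As an exception to Step 1, set $\sigma_b(\overline e)=\sigma_b(v')$, which preserves (4). Add $d-1$ arcs from $\underline e$ to $\overline e$ with costs $g_1,\dots,g_{d-1}$, computed for the pair $(\underline e,\overline e)$. The $d$ arcs between these two nodes form a *switch*.

**Step 4: links.** List the wires $e_1,\dots,e_q$ of a group by increasing cluster. Add $q+1$ *links*, each consisting of $d-1$ arcs:

- one link from $d-1$ new source terminals to $\underline e_1$;
- one link from $\overline e_l$ to $\underline e_{l+1}$ for each $l<q$;
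- one link from $\overline e_q$ to $d-1$ new sink terminals.

The $k$th arc of a link has cost $(g_{k-1}+g_k)/2$, computed for its own tail and head.

For $j<d$, distribute the new terminals of each $j$-line as evenly as possible among its clusters. For level $d$, put them in the cluster of the wire. A new terminal in cluster $i$ has

$$\alpha=i+\tfrac12,\qquad \beta=(h-\alpha)R^t,\tag{6}$$

where its height in this round is $h=-1$ for a source and $h=D$ for a sink. Then $\sigma_b=bHh+\alpha\delta_{t,b}$, so (4) holds. The wires of a group lie in distinct blocks, so (5) applies across every link arc as well as every switch.

Equation (6) is where the second parameter is used. It gives a terminal an extreme height in the round that creates it and the height of its cluster in all later rounds.

**Step 5: labels.** Replace each block of level $j<d$ that labels a mobile node by the level $j+1$ block containing it. If $e$ had level $j<d$, make $\underline e$ and $\overline e$ mobile, with the new block of its mobile end. If $e$ had level $d$, fix both nodes in the cluster of $e$. Repair all arcs with two fixed ends.

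Call the result $\mathcal N'$. We obtain $\mathcal N_t$ by adding, as separate components, the $4d$ tests for the boxes $\Omega_t+u_b$.

In a group of level $j<d$, the representing arcs and the arcs at new terminals become wires of level $j+1$. Its other arcs join mobile nodes with the same block. In a group of level $d$, the arc between $v$ and $\underline e$ is a wire of level $d$, and the other $3d-1$ arcs are repaired. This proves (P1). Property (P2) follows from (6). Property (P3) follows from $|g_b|\le(d-1)(D+2)H\le L^2H$ and the thresholds of the tests.

**Lemma 2.** *Let $\lambda\in\Omega_t$ and $0\le b<d$. The optimal flows of $\mathcal N'$ at $\lambda+u_b$ correspond bijectively to those of $\mathcal N_{t-1}$ at $\lambda$, and corresponding flows use the same marked arcs.*

*Proof.* Repairs do not affect flows, so we ignore those of Step 5. Take a potential $\pi$ for $\mathcal N_{t-1}$ at $\lambda$ that is obeyed by the optimal flows and satisfies (3). Extend it by the prices at the new terminals and by $\pi(\underline e)=\pi(\overline e)=\pi(v)$, where $v$ is the mobile end of $e$.

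On $\Omega_t$, every old or new price has absolute value at most $3L^2R^{2t-1}=0.03H$. The old costs have total absolute value at most $L^3R^{2t-2}<0.01H$. Hence $|\pi|<H/16$ everywhere.

The function $\pi'=\pi+\sigma_b$ is a potential at $\lambda+u_b$. We determine the flows that obey it.

*Old arcs.* The ends of an old arc that is not a wire have equal shifts by (P1), so its gain is unchanged. The arc representing a wire $e$ has the old gain of $e$. The arc between $v$ and $\underline e$ has gain 0.

*Links.* The gain of the $k$th arc of a link differs from $g_b-(g_{k-1}+g_k)/2$ by less than $H/8$. By (5), it is positive for $k\le b$ and negative for $k>b$. Every link must therefore carry exactly $b$ units.

*Switches.* We have $\pi'(\overline e)-\pi'(\underline e)=g_b$. An arc from $\underline e$ to $\overline e$ of cost $g_k$ is thus required if $k<b$, optional if $k=b$, and forbidden if $k>b$. If $e$ pointed toward its fixed end, the allowed net flows across the switch are $b$ and $b+1$. Otherwise the arc of cost 0 is reversed, and it is optional for $b=0$ and forbidden for $b>0$. The allowed net flows are then $b$ and $b-1$. Each allowed net flow arises in exactly one way.

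Links bring $b$ units into $\underline e$ and take $b$ units out of $\overline e$. By conservation, what remains is a flow of 0 or 1 along the path replacing $e$, in the direction of $e$, and the switch allows both values. So the flows obeying $\pi'$ correspond exactly to the old flows obeying $\pi$. Such flows exist, so they are the optimal ones. □

**Lemma 3.** *The network $\mathcal N_t$ recognizes $Z_t$.*

*Proof.* This holds for $t=0$. For $t\ge1$, a point of $Z_t$ has the form $\lambda+u_b$ with $\lambda\in Z_{t-1}$. It satisfies the new tests strictly, and Lemma 2 and induction show that the old marked arcs are used as well.

Conversely, suppose an optimal flow at some point uses all marked arcs. By the new tests, the point is $\lambda+u_b$ for some $b$ and some $\lambda\in\Omega_t$. By Lemma 2 and induction, $\lambda$ is within $1/4$ of $Z_{t-1}$. □

### 2.4 Size and number of estimates

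**Lemma 4.** *The network $\mathcal N_{d^2}$ has $d^{O(d)}$ arcs.*

*Proof.* Let $n_j(t)$ be the value of $n_j$ in $\mathcal N_t$, and let it be 0 for $t<0$. Level 0 wires come only from repairs. The tests of a round have at most $12d$ arcs before repair, so

$$n_0(t)\le6d\,n_d(t-1)+24d.$$

For $j<d$, a $j$-line receives at most $2dn_j$ new terminals, spread over $2d^2$ clusters. Its level $j$ wires therefore give rise to at most $(1+1/d)n_j+1$ wires of level $j+1$ per cluster. In other words, the count plus $d$ grows by a factor of at most $1+1/d$ each time the level rises.

Since $(1+1/d)^d<3$, the number of wires per cluster that reach level $d$ in round $t$ is at most

$$3\big(n_0(t-d)+d\big)\le75d\,\big(n_d(t-d-1)+1\big).$$

Each old level $d$ wire leaves exactly one level $d$ wire in its cluster. Thus $n_d$ is nondecreasing, and summing over $d$ rounds gives

$$n_d(t+d)+1\le76d^2\,\big(n_d(t)+1\big).$$

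Hence $n_d(d^2)+1\le(76d^2)^d$, and the same estimates give $n_j(t)\le75d\,(76d^2)^d$ for all $j$ and all $t\le d^2$. There are $(2d^2)^d$ clusters. Each of the $d^2$ rounds adds $O(d)$ arcs per wire and $O(d)$ arcs for tests. □

Apply Lemma 1 to $\mathcal N_{d^2}$. Add an isolated *guard edge* of weight $-1$, giving its ends the priors of terminals with prices $x$ and $0$. It belongs to every MAP subgraph if $x>1$ and to none if $x<1$.

Call a subgraph *accepting* if it contains the guard edge and the designated edges of all marked arcs. By Lemmas 1 and 3, every MAP subgraph at a point of $Z_{d^2}$ is accepting. Conversely, an accepting subgraph can be a MAP subgraph at $\lambda\ge0$ only if $\lambda$ is within $1/4$ of $Z_{d^2}$.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $m$, some bipartite graph with $m$ edges and two priors of the form (2) has at least $m^{c\log m/\log\log m}$ different MAP estimates. All numbers in the instance are rationals with $O(\log^3m)$ bits.*

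*Proof.* Take $A=0$. The strengths at which a given subgraph maximizes (1) form a convex set. The segment between two points of $Z_{d^2}$ contains a point whose $y$-coordinate is halfway between consecutive integers. No accepting subgraph is optimal there. So the $d^{d^2}$ points of $Z_{d^2}$ have pairwise different estimates.

By Lemma 4, the graph has at most $d^{Cd}$ edges for a constant $C$. Choose the largest $d$ with $d^{Cd}\le m$, and pad with isolated edges. Then $d=\Theta(\log m/\log\log m)$ and $d^{d^2}=m^{\Omega(d)}$. The numbers have $O(d^2\log R)=O(\log^3m)$ bits. □

## 3 Cross-Validation

In *exact cross-validation*, we are given a rational instance of (1) and labels, present or absent, on some edges. We seek strengths $\lambda\ge0$ whose MAP estimate disagrees with the fewest labels.

### 3.1 Priors on the same nodes

Having many estimates does not by itself make the best one hard to find. The offsets in Section 2.2 let us prove hardness as well.

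**Theorem 2.** *Assume the exponential time hypothesis. No algorithm decides in time $I^{o(\log I/\log\log I)}$, where $I$ is the input length, whether some strengths give zero validation error. This holds for bipartite graphs and priors of the form (2).*

*Proof.* By the sparsification lemma [8] and the standard reduction from 3-SAT, the hypothesis excludes a $2^{o(N)}$ time algorithm for Subset Sum with $N$ nonnegative integers of $O(N)$ bits. Given such an instance with target $S$, let $d\ge2$ be the least power of two with $d^2\log_2d\ge N$. Pad with zeros and split the integers into $d^2$ lists of length $\log_2d$. Let $A$ be $S$ plus the sum of all the integers.

Build two instances as in Section 2, with the same $d$, $A$, $R$ and $\kappa$. In the first, $\delta_0=0$, and $\delta_{t,b}$ is the sum of the entries of list $t$ selected by the binary digits of $b$. In the second, $\delta_0=S$ and every $\delta_{t,b}=0$. Take their disjoint union, and label as present all edges required for acceptance in either.

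If some strengths give zero error, they are within $1/4$ of both recognized sets. These sets consist of integer points, so they intersect. Conversely, any common point gives zero error. Two points have the same $y$-coordinate exactly when they use the same digits $b_1,\dots,b_{d^2}$. Their $x$-coordinates then agree exactly when $\sum_t\delta_{t,b_t}=S$. So zero error is attainable exactly when the Subset Sum instance is solvable.

The construction takes time $d^{O(d)}$. The assumed algorithm would therefore solve Subset Sum in time $2^{o(d^2\log d)}=2^{o(N)}$. □

### 3.2 Priors on disjoint nodes

Equation (6) requires both strengths to act on the same node. The next theorem shows that no construction can avoid this.

**Theorem 3.** *Let $\mathcal G$ be any graph with $m$ edges, with arbitrary real weights and concave priors. With a single strength, there are at most $4m^2+1$ MAP estimates. With two strengths, if at every node $\psi_v$ or $\psi'_v$ is identically zero, there are $O(m^6)$ MAP estimates.*

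Appendix A contains the proof. The first bound adapts the argument of [5].

**Corollary 1.** *In both settings of Theorem 3, exact cross-validation takes polynomial time.*

*Proof.* The maximum of (1) is convex and piecewise linear in $\lambda$. The set of maximizers is constant on the relative interior of each face of the resulting subdivision of the quadrant. Each such relative interior meets a square $[0,C]^2$, for a suitable $C$ of polynomial bit length.

We recover the subdivision on this square by the method of Eisner and Severance [6]. Keep a list of MAP estimates, starting with any one, and compute the upper envelope of their scores. At every vertex of the envelope, including those on the boundary, compute the MAP estimate by [7], perturbing the weights to break ties. Add it to the list if it beats the envelope.

By Theorem 3, only polynomially many additions occur. When none occurs, convexity shows that the envelope is the true maximum. Finally, compute the estimate and its validation error at one relative interior point of each face. □

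## 4 Discussion

Exact cross-validation is polynomial for one degree prior and for two priors on disjoint nodes. It becomes hard when two priors share nodes, even though each estimate is still one $b$-matching. The best value of a flow, as a function of the net flows at its terminals, is M-concave [11]. The construction therefore also gives a valuated matroid with superpolynomially many optimal bases on a plane of prices.

These are worst-case results. The numbers in Theorem 1 have few bits but superpolynomial magnitude, and some such growth is necessary. If all prior increments are integers of absolute value at most $C$, the two prior totals determine the estimate, so there are at most $(4mC+1)^2$ estimates. We do not claim that the exponents in Theorems 1 and 3 are optimal, and we have not determined whether three priors on disjoint nodes always give polynomially many estimates.

## Appendix A

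A *valuated matroid* assigns a value $\nu(B)\in\mathbb R\cup\{-\infty\}$ to each $r$-subset of an $M$-element set. The sets of finite value are its *bases*. For any bases $B,B'$ and any $a\in B\setminus B'$, there must be some $b\in B'\setminus B$ with

$$\nu(B)+\nu(B')\le\nu(B-a+b)+\nu(B'+a-b).\tag{7}$$

For a matrix of full row rank whose entries are rational functions of $\tau$, the degrees of the maximal minors form a valuated matroid [4]. A basis is *optimal* at prices $p$ if it maximizes $\nu(B)+\sum_{a\in B}p_a$. We use a form of the gross substitutes property.

**Lemma 5.** *Let $B$ and $B'$ be optimal at $p$ and $p'$. If $p'-p$ is strictly larger at every element of $S$ than at every element outside $S$, then $|B\cap S|\le|B'\cap S|$.*

*Proof.* Perturb the prices so that both optima are unique. Add a constant to $p'$ so that $p'\ge p$ on $S$ and $p'\le p$ elsewhere. Let $B''$ be optimal at $q=\min(p,p')$.

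Suppose $a\in(B\cap S)\setminus B''$, and take $b$ from (7) for $B$ and $B''$. Then

$$\nu(B''+a-b)-\nu(B'')\ge\nu(B)-\nu(B-a+b)>p_b-p_a\ge q_b-q_a,$$

contradicting the optimality of $B''$. So $B\cap S\subseteq B''$, and symmetrically $B'\setminus S\subseteq B''$. Hence $|B\cap S|+|B'\setminus S|\le r$. □

*Proof of Theorem 3.* We pass to a valuated matroid and count the cells of its subdivision of the plane.

**Reduction.** Choose one witness $\lambda$ for each estimate. Perturb $W$ to rational values so that each estimate is the unique maximizer at its witness. Add a small term $-\epsilon k^2$, independent of $\lambda$, at every node, and rescale so that $W$ is integral. Distinct estimates have distinct degree sequences, since otherwise their scores would differ by a constant.

Form an auxiliary graph. For each edge $e=vv'$, join two nodes $(e,v)$ and $(e,v')$ with weight $-W_e$. Give each $v$ as many dummy nodes as it has edges, each joined with weight 0 to every $(e,v)$. Take the skew-symmetric Tutte matrix [13] of this graph, in which an edge of weight $w$ contributes its own indeterminate times $\tau^w$. The degree of a principal minor is twice the maximum weight of a perfect matching on its nodes.

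Let $K$ be the Schur complement onto the dummy nodes. For a set $S$ of dummies, $\deg\det K[S]$ is then twice the maximum weight of a subgraph whose degree at each $v$ is the number of dummies of $v$ in $S$.

The matrix $[\,I\mid K\,]$ defines a valuated matroid with $M=4m$ and $r=2m$. Each dummy indexes two columns, which we call *mates*. For the $j$th dummy of $v$, price its column in $K$ at the increment of the total prior at $v$ from degree $j-1$ to $j$. Give its mate the opposite price.

Consider the bases containing one column from each pair of mates. At a witness, strict concavity shows that there is a unique best such basis $B$. It takes from $K$ the first $\deg(v,\hat{\mathcal E})$ dummies of each $v$.

We claim that $B$ is the unique optimum among all bases. Apply row operations to make its columns the identity, and let $K'$ be the matrix formed by their mates. The symmetric bilinear form pairing each coordinate with its mate vanishes on the row space, so $K'$ is skew-symmetric. For $a,b\in B$, put $\eta_{ab}=\deg K'_{ab}-p_a-p_b$. Replacing distinct $a$ and $b$ by their mates changes the objective by $2\eta_{ab}$, so $\eta_{ab}<0$. Also $\eta_{aa}=-\infty$. Expanding a minor of $K'$ shows that any change of basis changes the objective by at most a nonempty sum of such terms. This proves the claim.

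It now suffices to count the bases that are uniquely optimal somewhere, when each price has the form $\gamma_a+c_ax$ or $\gamma_a+c_ay$.

**The subdivision.** Perturb the $c_a$ to be distinct and nonzero. Let $w:\mathbb R^M\to\mathbb R^2$ be the linear map sending the unit vector $\mathbf e_a$ to the gradient $w_a$ of $p_a$. Identify bases with incidence vectors. If $w$ is not injective on the affine hull of a family of bases, a tie among them imposes a nontrivial linear equation on $\gamma$ alone. Perturb $\gamma$ to avoid these finitely many equations.

The optimal bases at any point are now 0/1 vectors spanning at most two dimensions. They form a point, a segment, a triangle or a parallelogram. Accordingly, the plane is divided into *cells*, *walls*, and two kinds of vertices, which we call *junctions* and *crossings*. (Similar pictures appear as the soliton graphs of [9].) By (7), the two bases on a wall differ by one swap. Walls continue straight through crossings.

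Along a generic line, order the elements by the rate at which their prices grow. Each wall replaces an element by a later one. The sum of the positions of the basis elements can rise by at most $r(M-r)=M^2/4$, so the line meets at most $M^2/4$ walls. This is the argument of [5], and it proves the bound for a single strength. It also shows that any line contains at most $M^2/4$ vertices, since each sends a wall across a nearby parallel line.

**Reducing to boxes.** We next show that there are $O(M^4)$ junctions. Let $P$ be the set of elements with $c_a>0$. Let $Q$ consist of the $x$-elements with $c_a>0$ and the $y$-elements with $c_a<0$. By Lemma 5, $|B\cap P|$ cannot fall when both coordinates strictly increase. Likewise, $|B\cap Q|$ cannot fall when $x$ strictly increases and $y$ strictly decreases.

The swaps at a junction involve three elements with noncollinear gradients, so they include an $x$-element and a $y$-element. Hence $|B\cap P|$ or $|B\cap Q|$ varies among its bases. Reflecting $y$ exchanges $P$ and $Q$, so it is enough to count the junctions where $|B\cap Q|$ varies.

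Divide these into $O(M^2)$ classes according to the least values of $|B\cap P|$ and $|B\cap Q|$ among their bases. By the monotonicity for $Q$, no member of a class is strictly below and to the right of another. Each class is therefore a chain in the coordinatewise order.

Among the members where $|B\cap P|$ also varies, none is strictly above and to the right of another. These members lie on one line, and there are $O(M^2)$ of them.

Enclose the remaining members in a generic axis-parallel box with corners just below and left of the first, and just above and right of the last. By monotonicity, $|B\cap P|$ is constant inside this box. So every swap there stays within $P$ or within its complement. We show that the box contains $O(M^2)$ junctions.

**Counting in a box.** Number the $x$-elements of $P$ by increasing $|c_a|$, then its $y$-elements by decreasing $|c_a|$. Continue with the complement of $P$ in the same way. In each of the two sets, the gradients run counterclockwise along the boundary of a triangle. Define

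$$\omega(z,z')=\sum_{a<b}(z_az'_b-z_bz'_a).$$

The *circulation* of a vertex is the sum of $\omega(B,B')$ over consecutive cells $B,B'$, taken counterclockwise around it. It equals $\omega(z,z')$ at a junction and $2\omega(z,z')$ at a crossing. Here $z$ and $z'$ are the two sides leaving a corner of the polygon of optimal bases, ordered so that $\det(wz,wz')>0$.

To evaluate it, move the gradients of each of the two sets slightly into strictly convex position, preserving their cyclic order and the signs of all nonzero determinants. For elements $a,b,c$ of one set, the definition of $\omega$ gives

$$\omega(\mathbf e_b-\mathbf e_a,\mathbf e_c-\mathbf e_a)=\operatorname{sign}\det(w_b-w_a,w_c-w_a).$$

Every junction in the box thus has circulation 1.

At a crossing with $z=\mathbf e_b-\mathbf e_a$ and $z'=\mathbf e_{c'}-\mathbf e_c$ in the same set, $\omega(z,z')$ is the sign for $(a,b,c')$ minus the sign for $(a,b,c)$. This is nonnegative because $\det(wz,wz')>0$. If the two swaps lie in different sets, then $\omega(z,z')=0$.

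Sum the circulations over the box. Interior walls cancel, so the number of junctions is at most the sum of $|\omega(B,B')|$ over the walls met along the boundary. A swap of $a$ for $b$ contributes at most $2|a-b|$.

Along one side of the box, at most $2r=M$ swaps involve two different half-axes. Indeed, each raises the sum, over the basis, of the signs of the price growth rates. These swaps have total $|a-b|$ at most $M^2$. For every other swap, $|a-b|$ equals the rise in position used in the line bound, so their total is at most $M^2/4$. The box therefore contains $O(M^2)$ junctions, and the plane contains $O(M^4)$.

**Counting cells.** Extend a wall straight through crossings. Either it reaches a junction or it covers a whole line. There are $O(M^2)$ lines of the second kind, since a generic line meets them all. So all walls lie on $O(M^4)$ lines, each containing $O(M^2)$ vertices, and there are $O(M^6)$ vertices.

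If there is any vertex, then every cell has one, and each vertex meets at most four cells. Otherwise the walls are parallel lines and there are $O(M^2)$ cells. Since $M=4m$, the theorem follows. □
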